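# Beyond Clipping: The Minimax Learning Error of Differentially Private Wireless Federated Learning with Finite-Variance Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—In differentially private wireless federated learning (FL), each upload has bounded norm and is perturbed by artificial and channel noise. For smooth, strongly convex losses whose stochastic gradients have a bounded second moment, Nguyen and Kim obtained a learning error bound that eventually grows with the number of iterations. This paper gives an algorithm for the same system whose error bound decreases under every noise schedule, together with a converse for arbitrary encoders. At a constant signal-to-noise ratio (SNR), after a burn-in and under conditions on the dimension and the number of users, the two agree up to universal constants. The algorithm transmits the part of the gradient that clipping discards. This improves the dependence on the SNR from polynomial to exponential and, beyond a sharp logarithmic SNR threshold, squares the error rate of clipping.**

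***Index Terms*—Federated learning, differential privacy, time-varying noise, clipping, convergence analysis, minimax error.**

## I. Introduction

Federated learning (FL) trains a model on data that remain with the users. Since uploads can reveal these data, they are commonly clipped and perturbed to obtain differential privacy (DP). On wireless links, channel noise adds to this protection [1], [2], and the noise level can vary over the iterations [3], [4].

Nguyen and Kim [1] combined time-varying DP noise with power control. Under a second-moment assumption on the stochastic gradients, their Theorem 1 bounds the expected squared learning error at iteration $t$ by $O(1/t)+tM_0$, where $M_0>0$ is set by the noisiest iteration. This bound does not tend to zero.

Optimal private rates are known for uniformly bounded gradients [5], [6]. Unbounded gradients are usually handled by clipping [7], [8], and clipping also enters the recent wireless analysis in [9]. With a unit second moment, clipping at level $\Gamma$ causes a bias of order $1/\Gamma$. With $K$ users per iteration, $T$ iterations, dimension $d$, and peak SNR $s$, the noise contributes order $\Gamma^2d/(KTs)$ to the squared error. Balancing the two gives

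$$\sqrt{d/(KTs)}. \tag{1}$$

This is the best rate we know of for the system in [1]. The square-root behavior is unavoidable under strong local privacy [10]. Second-moment gradients over Gaussian channels were also treated in [11], but under an average power constraint, which permits unbounded uploads and provides no DP guarantee.

This paper shows that (1) is optimal only when $s=O(1)$. Put $M=KT/d$, and let each upload use one stochastic gradient. The minimax error is of order $(M(e^{2s}-1))^{-1/2}$ up to $s=\frac14\ln M$. It then passes through an intermediate regime and becomes $(1+d/s)/(KT)$ beyond $s=\ln M$. A single formula covers all regimes and both transitions up to universal constants. To our knowledge, this characterization and the code attaining it are new.

Several ingredients are borrowed. Separate coding of magnitude and direction appears in [11], [12], and assigning users to magnitude ranges appears in [13]. The server runs a variant of accelerated stochastic approximation [14], with a potential in the style of [15]. The converse uses the rare-outlier instance of [10] and an inequality from [16].

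*Notation:* Bold lowercase letters are vectors, and $\|\cdot\|$ is the 2-norm. The constants $c,c_0,c_1$ are universal, and $\asymp$ denotes equality up to universal factors. The variable $X_s$ is Gaussian with mean $s$ and variance $2s$.

## II. System Model and Algorithm

A server and $N$ users seek the minimizer $\mathbf w^\star\in\mathbb R^d$ of $F=\frac1N\sum_nF_n$. In iteration $t=0,\dots,T-1$, the server contacts $K$ users over a noiseless downlink. Each computes $E$ stochastic gradients and forms a vector $\mathbf u$ with $\|\mathbf u\|\le C$. It transmits $\sqrt\rho\,\mathbf u$ plus Gaussian DP noise of covariance $\sigma_t^2\mathbf I$, and its link adds Gaussian noise of covariance $\xi_t^2\mathbf I$. The uploads are received separately, and all noises are independent.

Let $\theta_t=\rho/(\sigma_t^2+\xi_t^2)$, and call $s_t=2C^2\theta_t$ the *peak SNR*. After normalization, each link is

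$$\mathbf r=\mathbf c+\mathbf z,\qquad \mathbf c=\sqrt{\theta_t}\,\mathbf u,\qquad \|\mathbf c\|^2\le s_t/2,\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf I). \tag{2}$$

A *protocol* may use arbitrary randomized rules for the downlink messages, the $E$ adaptive gradient queries, the vector $\mathbf u$, and the output $\mathbf w_T$. Users keep no memory between iterations. Algorithm 1 of [1] is such a protocol.

For $0<p\le1$, define

$$H_s(p)=\mathbb E\ln(1+pe^{X_s}),\qquad q_t(p)=\min\Big\{1,\ \frac{\min\{1,s_t\}\,H_{s_t}(p)}{d}\Big\}. \tag{3}$$

The function $H_s(p)$ increases in $p$. It also increases in $s$, by the identity $\partial_s\mathbb E\varphi(X_s)=\mathbb E[\varphi'(X_s)+\varphi''(X_s)]$. Jensen's inequality gives

$$\ln(1+pe^{s})\le H_s(p)\le\ln(1+pe^{2s}),\qquad s\ln2\le\min\{1,s\}H_s(1)\le3s. \tag{4}$$

Our method is Algorithm 1. The parameters $L,\mu,\sigma_f$ are defined in Section IV, and $\kappa=L/\mu$. Step 4 splits a local gradient into a clipped part and a residual, and Step 5 sends one of the two.

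**Algorithm 1** Private wireless FL with residual coding

Initialize $\mathbf w_0=\mathbf x_0=\mathbf 0$ and $A_0=B_0=1$. For $t=0,\dots,T-1$:

1. Set $p_t=\min\{1,E/A_t\}$ and
$$a_t=\min\Big\{\frac{A_t}{2\sqrt\kappa},\ Kq_t(1),\ KEq_t(p_t)\Big\},\qquad A_{t+1}=A_t+a_t. \tag{5}$$
Set $B_t'=B_t+2a_tA_t$ and $B_{t+1}=B_t'+2a_t^2$.
2. Send $\mathbf y_t=(B_t\mathbf x_t+2a_tA_t\mathbf w_t)/B_t'$ and independent random seeds to a uniformly random set $\mathcal K$ of $K$ users.
3. Each $k\in\mathcal K$ averages $E$ independent copies of $(\widetilde\nabla F_k(\mathbf y_t)-\mu\mathbf y_t)/\sigma_f$ to obtain $\mathbf g_k$.
4. It computes $\bar{\mathbf g}_k=\mathbf g_k/\max\{1,\|\mathbf g_k\|\}$ and $\mathbf v_k=\sqrt E(\mathbf g_k-\bar{\mathbf g}_k)$.
5. A fair coin in its seed selects one of two modes.
   - The user sends $\mathbf u=C\bar{\mathbf g}_k$, and the server sets $\widehat{\mathbf g}_k=2\mathbf r/\sqrt{s_t/2}$.
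   - The user sends $\mathbf v_k$ by the code of Section III with parameters $(s_t,p_t)$, and the server sets $\widehat{\mathbf g}_k=2\widehat{\mathbf v}_k/\sqrt E$.
6. With $\mathbf o_t=-\frac{\sigma_f}{\mu K}\sum_{k\in\mathcal K}\widehat{\mathbf g}_k$, update
$$\mathbf w_{t+1}=\frac{A_t\mathbf w_t+a_t\mathbf o_t}{A_{t+1}},\qquad \mathbf x_{t+1}=\frac{B_t'\mathbf y_t+2a_t^2\mathbf o_t}{B_{t+1}}.$$

## III. Privacy Guarantee and Residual Code Design

We first record the standard privacy guarantee of (2).

***Lemma* 1.** Let $S=\sum_ts_t$ and $\delta\in(0,1)$. In every protocol, the server's view is $(S+2\sqrt{S\ln(1/\delta)},\delta)$-DP with respect to replacing one user's entire data set.

*Proof.* Two admissible inputs in (2) have squared distance at most $2s_t$. Hence an upload is $s_t$-zero-concentrated DP. Composition and conversion to $(\epsilon,\delta)$-DP [17] give the claim. ∎

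Lemma 1 uses only the norm bound. We do not claim the smaller record-level sensitivity adopted in [1, Eq. (4)]. Our comparisons are at equal norm bound, transmit power, and noise.

We now construct a code for $\mathbf v\in\mathbb R^d$ with parameters $(s,p)$. If $s\le1$, the user sends $\mathbf c=\sqrt{sp/2}\,\mathbf v$ when $\|\mathbf v\|^2\le1/p$, and $\mathbf c=\mathbf 0$ otherwise. The server returns $\widehat{\mathbf v}=\mathbf r/\sqrt{sp/2}$.

For $s>1$, let $\psi(x)=1/(1+e^{-x})$ and

$$f_s(\ell)=\mathbb E\psi(X_s-\ell),\qquad G(\ell)=H_s(e^{-\ell})=\int_\ell^\infty f_s(x)\,dx,\qquad m(\ell)=\frac{G(\ell)}{f_s(\ell)}.$$

*Cells.* Put $\ell_0=\ln(1/p)$ and $\Gamma_i^2=e^{\ell_0-i}$ for $i=0,\dots,\lfloor\ell_0\rfloor$. The cell of $\mathbf v$ is the largest $i$ with $\|\mathbf v\|\le\Gamma_i$. It satisfies $\Gamma_i^2\le e(1+\|\mathbf v\|^2)$. A vector with $\|\mathbf v\|^2>1/p$ has no cell.

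*Bands.* The cells are grouped into consecutive bands, starting from $i_0=0$. If band $j$ starts at cell $i_j$, put $\ell_j=\ell_0-i_j$ and $m_j=m(\ell_j)$. The band consists of the cells $i$ with $i_j\le i\le i_j+m_j/64$. Define

$$b_j^2=\frac{m_j}{32},\quad s_j'=s-\frac{m_j}8,\quad \chi_j=f_{s_j'}(\ell_j),\quad W_j=\frac{1+d/b_j^2}{\chi_j},\quad \omega_j=\frac{\sqrt{W_j}}{\sum_l\sqrt{W_l}}.$$

Appendix A shows that $s_j'>0$.

*Channel layout.* The seed selects band $j$ with probability $\omega_j$. Independently, it selects one of two fixed halves $\mathcal H$ of the coordinates, each with probability $1/2$. The channel vector contains one flag coordinate, one position coordinate for each cell in the band, and $|\mathcal H|$ payload coordinates. Denote their received values by $r_{\rm f}$, $\{r_i\}$, and $\mathbf r_{\rm p}$.

*Decoder.* Let $h=\max\{\Gamma_i:r_i>b_j\}$, with $h=0$ if this set is empty. The server returns

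$$\widehat{\mathbf v}=\frac{4h\,\psi\big(\sqrt{2s_j'}\,r_{\rm f}-\ell_j\big)}{\omega_j\chi_jb_j}\,\mathbf r_{\rm p} \tag{6}$$

on $\mathcal H$, and zero elsewhere.

*Encoder.* Suppose that the cell $i$ of $\mathbf v$ lies in the selected band. The user sends the flag $+\sqrt{s_j'/2}$, a single pulse $b_j$ at position $i$, and the payload $b_j\mathbf v_{\mathcal H}/(2h_i)$. Here $h_i$ is the mean of $h$ when the pulse is at $i$. In every other case, the user sends the flag $-\sqrt{s_j'/2}$ and zeros.

The quantity $m_j$ measures how much energy can be taken from the flag while losing only a constant factor in detection probability. Making the band widths proportional to $m_j$ causes the band costs to decay geometrically, which avoids a logarithmic loss.

***Proposition* 1.** If $d\ge5+2\min\{s,\ln(1/p)\}$, the code is admissible for (2), and every $\mathbf v$ satisfies

$$\mathbb E\widehat{\mathbf v}=\mathbf v\,1\{\|\mathbf v\|^2\le1/p\},\qquad \mathbb E\|\widehat{\mathbf v}\|^2\le\frac{c_0(1+\|\mathbf v\|^2)}{q(p)}, \tag{7}$$

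where $q$ is (3) at peak SNR $s$.

The proof is in Appendix A.

## IV. Convergence Analysis

*Assumption 1.* Each $F_n$ is $L$-smooth.

*Assumption 2.* Each $F_n$ is $\mu$-strongly convex.

*Assumption 3.* Stochastic gradients use fresh randomness, are unbiased, and satisfy $\mathbb E\|\widetilde\nabla F_n(\mathbf w)-\mu\mathbf w\|^2\le\sigma_f^2$ for all $n$ and $\mathbf w$.

These are the assumptions of [1] with one repair. There, the moment bound is imposed on $\widetilde\nabla F_n$ itself, which contradicts strong convexity on $\mathbb R^d$. We impose it after removing the regularizer $\mu\mathbf w$. For the upper bounds we also assume

$$d\ge5+2\min\{\max_ts_t,\ \ln(1+KT)\}. \tag{8}$$

Replacing $F_n(\mathbf w)$ by $\mu\sigma_f^{-2}F_n(\sigma_f\mathbf w/\mu)$ reduces the problem to $\mu=\sigma_f=1$. We use these units in Lemmas 2 and 3 and in all proofs. Let $\mathbb E_t$ denote expectation given the first $t$ iterations, and define

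$$\phi(\mathbf w)=F(\mathbf w)-F(\mathbf w^\star)-\tfrac12\|\mathbf w-\mathbf w^\star\|^2,\qquad V_t=A_t^2\|\mathbf w_t-\mathbf w^\star\|^2+B_t\phi(\mathbf x_t).$$

The function $\phi$ is convex, $\kappa$-smooth, and nonnegative, with $\phi(\mathbf w^\star)=0$.

***Lemma* 2.** The vector $\mathbf e_t=\mathbf w^\star-\mathbf o_t$ satisfies

$$\|\mathbb E_t\mathbf e_t-\nabla\phi(\mathbf y_t)\|^2\le1/A_t,\qquad \mathbb E_t\|\mathbf e_t-\mathbb E_t\mathbf e_t\|^2\le c_1/a_t.$$

***Lemma* 3.** We have $V_0\le1$ and

$$\mathbb EV_{t+1}\le\mathbb EV_t+a_t\Big(2\sqrt{\mathbb EV_t/A_t}+1+\tfrac32c_1\Big). \tag{9}$$

The proofs are in Appendices B and C. Choose $c$ with $2\sqrt c+1+\frac32c_1\le c$. Induction in (9) gives $\mathbb EV_t\le cA_t$, which proves the following theorem.

***Theorem* 1.** Under Assumptions 1–3 and (8), for every noise schedule and every $t\le T$, Algorithm 1 satisfies

$$\mathbb E\|\mathbf w_t-\mathbf w^\star\|^2\le\frac{c\,\sigma_f^2}{\mu^2A_t},$$

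where $A_t$ is the increasing sequence in (5).

To state the converse, define

$$Q=K\sum_{t<T}q_t(1),\qquad p^\star=\max\Big\{p\in(0,1]:\ pK\sum_{t<T}q_t(p)\le1\Big\}. \tag{10}$$

Monotonicity of $q_t$ gives $p^\star\ge\min\{1,1/Q\}$. Let $\mathcal E_T^\star$ be the infimum, over protocols, of the worst-case value of $\mathbb E\|\mathbf w_T-\mathbf w^\star\|^2$ under Assumptions 1–3.

***Theorem* 2.** For $d\ge5$ and every noise schedule,

$$\mathcal E_T^\star\ge\frac{\sigma_f^2}{\mu^2}\cdot\frac{p^\star}{2000E}.$$

If $N\ge160(1+Q)$, then also $\mathcal E_T^\star\ge\sigma_f^2/(160\mu^2(1+Q))$.

The proof is in Appendix D. The two theorems combine into our main characterization.

***Theorem* 3.** Assume (8), and let $\tau=3\sqrt\kappa\ln(1+KT)$.

(a) If the SNR is constant, $T\ge2\tau$, and $N\ge160(1+Q)$, then

$$\mathcal E_T^\star\asymp\frac{\sigma_f^2}{\mu^2}\Big(\frac1{1+Q}+\frac{p^\star}E\Big).$$

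(b) For every $N\ge K$ and every schedule whose largest SNR is used at least $2\tau$ times,

$$\frac{\sigma_f^2}{\mu^2}\cdot\frac{p^\star}{2000E}\le\mathcal E_T^\star\le\frac{2c\,\sigma_f^2}{\mu^2}\,p^\star.$$

Algorithm 1 attains both upper bounds.

*Proof.* The lower bounds follow from Theorem 2. Since $A_T\le1+KT$ and $\ln(1+\frac1{2\sqrt\kappa})\ge\frac1{3\sqrt\kappa}$, the first entry in (5) is the minimum in at most $\tau$ iterations.

For (a), put $\bar p=\min\{1,E/A_T\}$. Then

$$A_T\ge1+\tfrac12KT\min\{q(1),Eq(\bar p)\}.$$

If $q(1)\le Eq(\bar p)$, this gives $1/A_T\le2/(1+Q)$. Otherwise $\bar p=E/A_T<1$ and $\bar pKTq(\bar p)\le2$. Hence $\bar p/2\le p^\star$, that is, $1/A_T\le2p^\star/E$.

For (b), we have $a_t\ge Kq_t(1/A_T)$ in all but $\tau$ iterations. The exceptional iterations contribute at most half of $\sum_tq_t(1/A_T)$. Thus $A_T\ge\frac K2\sum_tq_t(1/A_T)$, which implies $1/A_T\le2p^\star$. Theorem 1 completes both parts. ∎

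## V. SNR Regimes and Number of Iterations

We now evaluate $p^\star$. For $E=1$, under the conditions of Theorem 3(b), it is the order of the minimax error in units of $\sigma_f^2/\mu^2$.

***Proposition* 2.** Let $s_t=s$ for all $t$, and let $M=KT/d$.

(i) If $s\le\frac14\ln M$, then $p^\star\asymp\min\{1,(M(e^{2s}-1))^{-1/2}\}$.

(ii) If $s=r\ln M$ with $\frac14<r<1$ fixed, then $p^\star=M^{-(2\sqrt r-r)+o(1)}$ as $M\to\infty$.

(iii) If $s\ge r\ln M$ with $r>1$ fixed and $M$ is large, then $p^\star$ is within factors depending only on $r$ of $(1+d/s)/(KT)$.

The proof is in Appendix E. Table I compares these rates with (1).

**Table I.** Exponent $\beta$ of the error $M^{-\beta+o(1)}$ at $s=r\ln M$, for $E=1$.

| Range of $r$ | Clipping bound (1) | Minimax, attained by Algorithm 1 |
|---|---|---|
| $0<r\le1/4$ | $1/2$ | $1/2+r$ |
| $1/4<r<1$ | $1/2$ | $2\sqrt r-r$ |
| $r>1$ | $1/2$ | $1$ |

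The last column is the Ingster–Donoho–Jin detection boundary for sparse Gaussian mixtures [18], [19]. It appears because the server must notice the few users whose gradients are very large. The gain over clipping requires $s>1$, where a single upload is only weakly private. For $s\le1$, Theorem 2 shows that the order in (1) is optimal whenever it is below one.

These results also replace the stopping rule of [1]. Take $E=1$, and fix the budget $\sum_ts_t=S$ of Lemma 1 with $KS\ge3d$. Then (4) and (10) give three facts.

- Every schedule has $p^\star\ge d/(3KS)$.
- Every schedule with all $s_t\le1$ has $p^\star\ge e^{-1}\sqrt{d/(KS)}$.
- A constant schedule with $2\ln(KS/d)\le s\le d$ has $H_s(d/(KS))\ge s/2$, and hence $p^\star\le2d/(KS)$.

Thus, provided that (8) and $T\ge2\tau$ hold, any $T$ with $2\ln(KS/d)\le S/T\le d$ attains the optimal order $d/(KS)$. Spreading the same budget over $T\ge S$ equal iterations yields at best the square root of this error.

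## VI. Conclusion

We replaced the diverging error bound of [1] by a decreasing one and proved its optimality among all protocols under the conditions of Theorem 3. Coding the clipping residual improves the dependence on the SNR exponentially. The constants are large and unoptimized, and we make no empirical claim. We have not determined the minimax error for $T<2\tau$, the exact dependence on $E$ for small $N$ or nonconstant schedules, or the error when the server observes only the sum of the uploads.

## Appendix A: Proof of Proposition 1

For $s\le1$, admissibility and the mean in (7) are immediate. Also $\mathbb E\|\widehat{\mathbf v}\|^2\le\|\mathbf v\|^2+2d/(sp)$, while (4) gives $q(p)\le\min\{1,e^2sp/d\}$. This proves (7). Assume from now on that $s>1$.

*Properties of $f_s$.* The function $f_s$ is decreasing. It is a convolution of log-concave functions and is therefore log-concave [20]. We need three consequences and estimates.

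First, $m(\ell)=\int_0^\infty f_s(\ell+x)/f_s(\ell)\,dx$ is nonincreasing by log-concavity. Symmetry gives $f_s(\ell)\ge1/2$ for $\ell\le s$. With (4), this yields

$$m(\ell)\le m(0)\le6s\qquad(\ell\ge0). \tag{11}$$

In particular, $s_j'\ge s/4$.

Second, put $x=m(\ell)/2$ and $\lambda=f_s(\ell+x)/f_s(\ell)$. Log-concavity gives $f_s(\ell+ix)\le\lambda^if_s(\ell)$ for integers $i\ge0$. Hence $G(\ell)\le xf_s(\ell)/(1-\lambda)$, which forces $\lambda\ge1/2$.

Third, $\psi''\le\psi'$ implies $\partial_sf_s\le-2\partial_\ell f_s$. Therefore $f_{s-x}(\ell)\ge f_s(\ell+2x)$ for $0\le x<s$. Together with the second property, this gives

$$\chi_j\ge f_s(\ell_j+m_j/4)\ge f_s(\ell_j)/2. \tag{12}$$

*Admissibility.* A pulse exceeds its threshold with probability $1/2$, so $h_i\ge\Gamma_i/2$. The payload therefore has norm at most $b_j$, and the total energy is at most $s_j'/2+2b_j^2=s/2$. By (11), a band has at most $1+\min\{\ell_0,s\}$ cells. The code thus uses at most $2+\min\{\ell_0,s\}+\lceil d/2\rceil\le d$ coordinates.

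*Mean.* Fix the seed, and let $\Psi$ be the factor $\psi(\cdot)$ in (6). Then $\Psi$, $h$, and $\mathbf r_{\rm p}$ are independent. The statistic $\Lambda=\sqrt{2s_j'}\,r_{\rm f}$ is the log-likelihood ratio of the positive flag against the negative flag. Under the positive flag, it has the law of $X_{s_j'}$, so $\mathbb E_+\Psi=\chi_j$.

If the selected band contains the cell of $\mathbf v$, the conditional mean of (6) is therefore $2\mathbf v_{\mathcal H}/\omega_j$. Otherwise it is zero. Averaging over the seed gives the first part of (7).

*Second moment.* Since $\Psi\le\min\{1,e^{\Lambda-\ell_j}\}$, a change of measure gives

$$\mathbb E_+\Psi^2\le\chi_j,\qquad \mathbb E_-\Psi^2\le e^{-\ell_j}\mathbb E_-[e^\Lambda\Psi]=e^{-\ell_j}\chi_j.$$

We always have $h^2\le e^{\ell_j}$. If the pulse is at $i$, the Gaussian tail bound and $i-i_j\le b_j^2/2$ give

$$\mathbb Eh^2\le\Gamma_i^2+e^{-b_j^2/2}\sum_{l=i_j}^{i-1}\Gamma_l^2\le3\Gamma_i^2.$$

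Under either flag, it follows that $\mathbb E[\Psi^2h^2]\le3e(1+\|\mathbf v\|^2)\chi_j$. Also $\mathbb E\|\mathbf r_{\rm p}\|^2\le b_j^2+d$. Hence

$$\mathbb E\|\widehat{\mathbf v}\|^2\le48e(1+\|\mathbf v\|^2)\sum_j\frac{W_j}{\omega_j}=48e(1+\|\mathbf v\|^2)\Big(\sum_j\sqrt{W_j}\Big)^2. \tag{13}$$

*Summation over bands.* By (12), $W_j\le(2m_j+64d)/G(\ell_j)$. This is at most $192d/G(\ell_j)$ unless $m_j>64d$.

If $m_j>64d$, then (11) gives $s>10d$, and the hypothesis on $d$ gives $\ell_0\le d$. Such a band contains all remaining cells, so there is at most one. It has $f_s(\ell_j)\ge1/2$, and thus $W_j\le3/f_s(\ell_j)\le6$.

Finally, $\ell_j-\ell_{j+1}\ge m_j/64$ and $f_s$ is decreasing, so

$$G(\ell_{j+1})\ge G(\ell_j)+\frac{m_j}{64}f_s(\ell_j)=\frac{65}{64}G(\ell_j).$$

Consequently,

$$\sum_j\sqrt{W_j}\le\sqrt6+\sqrt{\frac{192d}{H_s(p)}}\sum_{j\ge0}\Big(\frac{64}{65}\Big)^{j/2}.$$

Substitution in (13) proves (7), because $1/q(p)=\max\{1,d/H_s(p)\}$. ∎

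## Appendix B: Proof of Lemma 2

Condition on the past and on the identity of user $k$. By Assumption 3, $\mathbb E\mathbf g_k$ lies in the unit ball and $\mathbb E\|\mathbf g_k-\mathbb E\mathbf g_k\|^2\le1/E$. Since $\bar{\mathbf g}_k$ is the projection of $\mathbf g_k$ onto that ball, $\mathbb E\|\mathbf v_k\|^2\le1$.

We have $p_t\ge1/(1+KT)$, so Proposition 1 applies by (8). It gives

$$\|\mathbb E\widehat{\mathbf g}_k-\mathbb E\mathbf g_k\|\le E^{-1/2}\,\mathbb E\big[\|\mathbf v_k\|1\{\|\mathbf v_k\|^2>1/p_t\}\big]\le\sqrt{p_t/E}\le A_t^{-1/2}.$$

The first claim follows because $\mathbf e_t=\mathbf w^\star+\frac1K\sum_{k\in\mathcal K}\widehat{\mathbf g}_k$ and $\nabla\phi(\mathbf y_t)=\mathbf w^\star+\nabla F(\mathbf y_t)-\mathbf y_t$.

By (4), (5), and (7),

$$\mathbb E\|\widehat{\mathbf g}_k\|^2\le2+\frac{4d}{s_t}+\frac{4c_0}{Eq_t(p_t)}\le\frac{14}{q_t(1)}+\frac{4c_0}{Eq_t(p_t)}\le\frac{(14+4c_0)K}{a_t}.$$

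Given $\mathcal K$, the decoded vectors are independent. Since users are sampled without replacement, the cross terms in the variance of their average are nonpositive. The second claim follows with $c_1=14+4c_0$. ∎

## Appendix C: Proof of Lemma 3

Assumption 3 gives $\|\nabla F(\mathbf 0)\|\le1$ and $\|\mathbf w^\star\|=\|\nabla F(\mathbf w^\star)-\mathbf w^\star\|\le1$. By convexity, $\phi(\mathbf 0)\le-\langle\nabla F(\mathbf 0)+\mathbf w^\star,\mathbf w^\star\rangle$. Hence $V_0\le1$.

Write $a=a_t$, $A=A_t$, $\boldsymbol\gamma=\nabla\phi(\mathbf y_t)$, $\bar{\mathbf e}=\mathbb E_t\mathbf e_t$, $\boldsymbol\beta=\bar{\mathbf e}-\boldsymbol\gamma$, and $v=\mathbb E_t\|\mathbf e_t-\bar{\mathbf e}\|^2$. The update of $\mathbf w_t$ gives

$$A_{t+1}^2\mathbb E_t\|\mathbf w_{t+1}-\mathbf w^\star\|^2=A^2\|\mathbf w_t-\mathbf w^\star\|^2-2aA\langle\bar{\mathbf e},\mathbf w_t-\mathbf w^\star\rangle+a^2(\|\bar{\mathbf e}\|^2+v). \tag{14}$$

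By Step 2, $2aA(\mathbf w_t-\mathbf w^\star)=B_t(\mathbf y_t-\mathbf x_t)+2aA(\mathbf y_t-\mathbf w^\star)$. Convexity then yields

$$2aA\langle\boldsymbol\gamma,\mathbf w_t-\mathbf w^\star\rangle\ge B_t'\phi(\mathbf y_t)-B_t\phi(\mathbf x_t). \tag{15}$$

The point $\mathbf x_{t+1}$ is a convex combination of $\mathbf y_t-2a^2\mathbf e_t/B_t'$, with weight $B_t'/B_{t+1}$, and $\mathbf w^\star$. Convexity and smoothness give

$$B_{t+1}\mathbb E_t\phi(\mathbf x_{t+1})\le B_t'\phi(\mathbf y_t)-2a^2\langle\boldsymbol\gamma,\bar{\mathbf e}\rangle+\frac{2\kappa a^4}{B_t'}(\|\bar{\mathbf e}\|^2+v). \tag{16}$$

Induction shows that $B_t\ge A_t^2$. Thus $2\kappa a^2/B_t'\le1/2$ by (5). Moreover,

$$\tfrac32\|\bar{\mathbf e}\|^2-2\langle\boldsymbol\gamma,\bar{\mathbf e}\rangle=-\tfrac12\|\bar{\mathbf e}\|^2+2\langle\boldsymbol\beta,\bar{\mathbf e}\rangle\le2\|\boldsymbol\beta\|^2.$$

Combining (14)–(16), we obtain

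$$\mathbb E_tV_{t+1}\le V_t+2a\|\boldsymbol\beta\|\sqrt{V_t}+2a^2\|\boldsymbol\beta\|^2+\tfrac32a^2v.$$

Lemma 2, the bound $a\le A/2$, and Jensen's inequality give (9). ∎

## Appendix D: Proof of Theorem 2

Let $\Pi$ denote the server's view, including its randomness.

*First bound.* Put $p=p^\star/200$, and draw $\mathbf v$ uniformly from $\{\pm d^{-1/2}\}^d$. Give every user the loss and oracle

$$F_n(\mathbf w)=\tfrac12\|\mathbf w\|^2-\sqrt{p/E}\,\langle\mathbf v,\mathbf w\rangle,\qquad \widetilde\nabla F_n(\mathbf w)=\mathbf w-\sqrt{E/p}\,Z\mathbf v,$$

where $Z$ is a fresh Bernoulli$(p/E)$ variable. Assumptions 1–3 hold, and $\mathbf w^\star=\sqrt{p/E}\,\mathbf v$. By (10),

$$pK\sum_tq_t(p)\le1/200. \tag{17}$$

Modify the experiment by forcing $Z=0$ in every iteration with $q_t(p)=1$. By (17), this changes the run with probability at most $1/200$.

Consider an upload in any other iteration, conditioned on $\mathbf v$ and the server's earlier view. With probability at least $1-p$, all $E$ of its Bernoulli variables vanish. Its channel input therefore has law $(1-p)\nu_0+p\nu_1$, where $\nu_0$ is the law when $Z\equiv0$ and does not depend on $\mathbf v$. By joint convexity, the Kullback–Leibler divergence of its output from the output under $\nu_0$ is at most the supremum of

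$$D=\mathrm{KL}\big((1-p)\mathcal N(\mathbf c,\mathbf I)+p\mathcal N(\mathbf c',\mathbf I)\ \big\|\ \mathcal N(\mathbf c,\mathbf I)\big)$$

over admissible $\mathbf c,\mathbf c'$.

Let $s'=\|\mathbf c-\mathbf c'\|^2/2\le s_t$, and let $\Lambda$ be the log-likelihood ratio of $\mathbf c'$ against $\mathbf c$. Then

$$D=(1-p)\,\mathbb E_{\mathbf c}\ln(1-p+pe^\Lambda)+p\,\mathbb E_{\mathbf c'}\ln(1-p+pe^\Lambda).$$

The first expectation is nonpositive by Jensen's inequality, and $\Lambda$ has the law of $X_{s'}$ under $\mathbf c'$. Hence $D\le pH_{s_t}(p)$. If $s_t\le1$, the chi-square bound and $H_{s_t}(p)\ge p\ln2$ also give

$$D\le p^2(e^{2s_t}-1)\le10ps_tH_{s_t}(p).$$

In both cases, $D\le10pd\,q_t(p)$. The chain rule and (17) yield $I(\mathbf v;\Pi)\le d/20$ in the modified experiment.

Let $\widehat{\mathbf v}=\sqrt{E/p}\,\mathbf w_T$. The event $\|\widehat{\mathbf v}-\mathbf v\|\le1/2$ implies $\langle\mathbf v,\widehat{\mathbf v}/\|\widehat{\mathbf v}\|\rangle\ge\sqrt3/2$. If $\mathbf v$ and $\Pi$ were independent, Hoeffding's inequality would bound its probability by $e^{-3d/8}$. By Fano's inequality, its probability in the original experiment is therefore at most

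$$\frac{d/20+\ln2}{3d/8}+\frac1{200}<0.51\qquad(d\ge5).$$

The error averaged over $\mathbf v$ is at least $0.49p/(4E)\ge p^\star/(2000E)$.

*Second bound.* We use two published inequalities.

- Suppose that users hold i.i.d. samples $\mathbf b_n$ from a positive, smoothly parametrized law on a finite set. Suppose also that every unit projection of its score is sub-Gaussian with variance proxy $\nu$. Then the transcript of an interactive protocol has Fisher information satisfying $\operatorname{tr}J(\boldsymbol\vartheta)\le2\nu I_{\boldsymbol\vartheta}(\mathbf b_1,\dots,\mathbf b_N;\Pi)$ [16, Corollary 1].
- Under the prior density $\prod_i2\cos^2(\pi\vartheta_i)$ on $[-\frac12,\frac12]^d$, every estimator of $\boldsymbol\vartheta$ has mean squared error at least $d^2/(\mathbb E\operatorname{tr}J+4\pi^2d)$. This is the van Trees inequality [21].

Draw $\boldsymbol\vartheta$ from this prior. Given $\boldsymbol\vartheta$, let the vectors $\mathbf b_n\in\{\pm1\}^d$ be i.i.d., with independent coordinates and mean $\boldsymbol\vartheta$. Give user $n$ exact gradients of

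$$F_n(\mathbf w)=\tfrac12\|\mathbf w\|^2-\langle\mathbf b_n,\mathbf w\rangle/\sqrt d.$$

Assumptions 1–3 hold. The score coordinates are independent and centered, and each lies in an interval of length at most $8/3$. We may therefore take $\nu=2$.

An upload depends only on the server's message, private randomness, and the sender's $\mathbf b_n$. By the capacity of (2) and the entropy of $\mathbf b_n$, it adds at most $\min\{s_t/4,d\ln2\}\le d\,q_t(1)$ to the mutual information. Thus $\operatorname{tr}J\le4dQ$, and

$$\mathbb E\|\mathbf w_T-\boldsymbol\vartheta/\sqrt d\|^2\ge\frac1{40(1+Q)}.$$

On the other hand, $\mathbb E\|\mathbf w^\star-\boldsymbol\vartheta/\sqrt d\|^2\le1/N\le1/(160(1+Q))$. Minkowski's inequality completes the proof. ∎

## Appendix E: Proof of Proposition 2

Put $R(p)=pM\min\{1,s\}H_s(p)$ and $p^\circ=\max\{p\le1:R(p)\le1\}$. Then $p^\star=\max\{1/(KT),p^\circ\}$. Since $R(p)/p$ increases, $R(p_0)\ge\gamma$ with $0<\gamma\le1$ implies $p^\circ\le p_0/\gamma$.

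(i) Let $p_0=\min\{1,(M\min\{1,s\}e^{2s})^{-1/2}\}$. By (4), $H_s(p)\le pe^{2s}$, so $p^\circ\ge p_0$.

For $s\le1$, the bound $H_s(p)\ge p\ln2$ gives the reverse inequality up to a constant. For $s>1$, the hypothesis gives $p_0\le e^{-3s}$. Exponential tilting then yields

$$H_s(p_0)\ge(\ln2)\,p_0\,\mathbb E[e^{X_s}1\{X_s\le3s\}]=\tfrac{\ln2}2\,p_0e^{2s}.$$

Thus $p^\circ\le3p_0$. The claim follows from $\min\{1,s\}e^{2s}\asymp e^{2s}-1$ and $1/(KT)\le1/M\le p_0$.

(ii) Let $p=M^{-\beta}$ with $r<\beta<3r$, and put $\ell=\ln(1/p)$. For $0<\alpha\le1$, we have $\ln(1+x)\le x^\alpha/\alpha$. Hence

$$(\ln2)\Pr[X_s\ge\ell]\le H_s(p)\le\alpha^{-1}e^{-\alpha(\ell-s)+\alpha^2s}.$$

Take $\alpha=(\beta-r)/(2r)$ and use the Gaussian tail asymptotics on the left. This gives

$$R(M^{-\beta})=M^{1-(\beta+r)^2/(4r)+o(1)}.$$

The exponent changes sign at $\beta=2\sqrt r-r$, which lies in $(r,3r)$ and is less than one. The claim follows.

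(iii) Let $p_0=1/(Ms)$. By (4), $H_s(p)\le3s$ for all $p\le1$. For large $M$, (4) also gives

$$H_s(p_0)\ge s-\ln(Ms)\ge(1-1/r)s/2.$$

Therefore $p_0/3\le p^\circ\le2p_0/(1-1/r)$, which proves the claim. ∎
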